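# No regret with undated information

Claude

*Autonomous unpublished manuscript*

**Abstract:**

At every stage a decision maker receives a report about some earlier state of nature. He knows the distribution of the report's age, but not the age itself. We show that his regret over $n$ stages is $O(\sqrt n)$ for every age distribution, even one with infinite mean, and we determine the effective delay that the distribution causes. It is given not by the mean age, but by the inner factor of the generating function of the age, which for bounded ages amounts to its zeros in the unit disc. The resulting regret constant is exact for averaged reports. For matching pennies with one noisy bit per stage it is tight up to a logarithmic factor. In particular, a nonincreasing age distribution causes no effective delay, and making reports older can lower the regret by an arbitrarily large factor.

*Journal of Economic Literature* classification numbers: C72, C73, D81, D83

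Keywords: Regret, delayed information, undated signals, distributed lag, inner function.

## 1 Introduction

### 1.1 Reports of unknown age

Information that arrives late often arrives without a date. A trader who reads a quote for an illiquid asset may know how stale such quotes tend to be without knowing how stale this one is. A fund may report a return that blends the true returns of several past months (see Getmansky, Lo and Makarov [6]).

Hannan [7] showed that a decision maker (DM) who observes past states can do almost as well as the best constant action. Lagziel and Lehrer [10, 11] extended this to delayed signals that may depend on the whole history. In their stochastic model [10, Section 4.2], the DM repeatedly receives a word containing one freshly drawn noisy bit for each past stage. The position of a bit in the word tells him which stage it describes.

Suppose instead that he receives one bit of the word, taken from a random position, and is not told the position. How much delay does he then effectively suffer? A natural guess is the mean age of the bit. This guess turns out to be wrong.

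### 1.2 Main results

Let $\nu_k$ be the probability that a report is $k$ stages old, and let $f(z)=\sum_k\nu_kz^{k+1}$. For bounded ages, the answer is governed by
$$\kappa=\sum_{\alpha:\ f(\alpha)=0,\ |\alpha|<1}\frac{1-|\alpha|^2}{|1-\alpha|^2}.$$
For general $\nu$ there is one more term, and $\kappa$ is always finite. A constant delay $d$ gives $\kappa=d+1$, so we regard $\kappa-1$ as the effective delay.

The first result concerns general decision problems with a symmetric set of states. If each report is the $\nu$-average of past states, then the optimal regret without delay is multiplied asymptotically by at most $\sqrt\kappa$. For every $\nu$ this factor is the best possible. If the reports are noisy or randomly sampled, the factor is at most $\sqrt{\kappa+1}$.

The second result concerns the one-bit model above, with two actions. When ages are at most $d$, the optimal regret lies between constant multiples of $\sqrt{\kappa n/\ln(2(d+1)/\kappa)}$ and $\sqrt{\kappa n}$.

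The effective delay behaves very differently from the mean. Suppose a fraction $\theta$ of the reports are $d$ stages old and the rest are fresh. The effective delay is then zero for $\theta\le1/2$ and $(2\theta-1)d$ for $\theta>1/2$.

### 1.3 No-regret and linear filters

Weinberger and Ordentlich [21] solved the case of a constant delay $d$, where regret is multiplied by $\sqrt{d+1}$. Our main theorem extends this factor to all age distributions. For varying delays, Joulani, György and Szepesvári [9], Quanrud and Khashabi [14] and, recently, Ryabchenko, Attias and Roy [16] bound the regret through the total delay or the number of outstanding observations. Gatmiry and Schneider [5] give bounds tailored to a known pattern of information. In these models the feedback from each stage is delivered intact, and the difficulty lies in waiting for it.

Feedback that mixes several stages has been studied in bandit problems. The bounds of Pike-Burke et al. [13] depend on the mean delay, and those of Cesa-Bianchi et al. [3] on the maximal delay. Dekel et al. [4] recover individual losses from a known, noiseless linear combination by recursion. That recursion is unstable when $f$ has a nonzero root in the open unit disc. Our results measure the price of this instability.

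The sum defining $\kappa$ is known in control theory. Toker, Chen and Qiu [19] express through such zeros the least squared error with which a linear system can track a step. Regret leads to a different extremal problem, a one-sided bound at every frequency, which we solve by the duality method of interpolation theory (see Sarason [17]). That zeros in the disc conceal inputs from an observer is the idea behind nonfundamental representations in econometrics (Lippi and Reichlin [12]) and zero-dynamics attacks (Teixeira et al. [18]). Our lower bounds use this idea, together with the boundary kernel studied by Ahern and Clark [2]. The potentials that we use for the undelayed problem come from Abernethy et al. [1] and Rakhlin, Shamir and Sridharan [15].

### 1.4 Structure of the paper

Section 2 contains the model, the main theorem and two examples. Section 3 constructs a filter for the DM and a concealed sequence of states for nature. Section 4 proves the main theorem, and Section 5 treats the one-bit model. The analytic lemmas are proved in the Appendix.

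## 2 Regret with undated reports

### 2.1 The model

A *decision problem* is a pair $G=(A,X)$ of nonempty compact convex subsets of the unit ball of $\mathbb R^N$. At stage $t=1,\dots,n$ the DM chooses $a_t\in A$, the state is $x_t\in X$, and the payoff is $\langle a_t,x_t\rangle$. The problem is *finite* if $A$ and $X$ are polytopes, and *symmetric* if $X=-X$. A payoff matrix played with mixed actions and mixed states, as in [10, Section 6], is a finite problem after rescaling: $A$ is the simplex and $X$ is the convex hull of the columns.

Nature chooses a sequence $(x_t)_{t\le n}$ that does not react to the play. The sequence includes the stages $t\le0$, before the DM starts to act.

An *age distribution* is a probability distribution $\nu$ on $\{0,1,2,\dots\}$. Its mean is denoted by $\bar\nu\le\infty$. A *reporting rule* assigns to each history $(x_s)_{s\le t}$ the law of a report $y_t\in X$. Given the states, the reports are independent and
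$$\mathbf E y_t=\sum_{k\ge0}\nu_kx_{t-k}.\tag{1}$$
For instance, an age $k$ may be drawn from $\nu$, the report being $x_{t-k}$ or a noisy version of it. Reports are called *averaged* if $y_t$ equals the right-hand side of (1).

The DM knows $\nu$ and $n$. At stage $t$ he has seen the reports $(y_s)_{s<t}$, but not his payoffs. Put $h(s)=\max_{a\in A}\langle a,s\rangle$. The *regret* of a strategy is
$$h\Big(\sum_{t=1}^nx_t\Big)-\mathbf E\sum_{t=1}^n\langle a_t,x_t\rangle .$$
For a given reporting rule, $R_n(G,\nu)$ denotes the infimum over strategies of the supremum of the regret over state sequences. We write $\rho_n(G)$ for the same quantity when $y_t=x_t$. Projected gradient ascent (Zinkevich [22]), started at the point of $A$ nearest the origin, gives $\rho_n(G)\le\sqrt n$.

### 2.2 The delay index

Let $\mathbb T$ be the unit circle. Integrals with no measure indicated are taken over $\mathbb T$ with respect to normalized arc length. The standard facts on Hardy spaces that we use can be found in Hoffman [8].

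The function $f(z)=\sum_k\nu_kz^{k+1}$ is analytic in the open unit disc and continuous on its closure, and $f(1)=1$. It factors as $f=\Theta f_o$, uniquely up to constants of modulus one. The *outer* factor $f_o$ is characterized by the property that $\ln|f_o|$ is the Poisson integral of the boundary values of $\ln|f|$. The *inner* factor $\Theta$ has modulus one almost everywhere on $\mathbb T$. It is the Blaschke product over the zeros $\alpha$ of $f$ in the open disc, multiplied by
$$\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\Big),$$
where $\mu\ge0$ is a singular measure on $\mathbb T$.

Since $f$ is continuous, $\mu$ is supported on the set where $f$ vanishes. Moreover, $\mu=0$ if $f$ is analytic beyond the closed disc. This covers bounded ages and ages with an exponential tail.

**Definition 1.** *The* delay index *of $\nu$ is*
$$\kappa=\kappa(\nu)=\sum_\alpha\frac{1-|\alpha|^2}{|1-\alpha|^2}+\int\frac{2\,d\mu(\zeta)}{|1-\zeta|^2},$$
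*where the zeros, including the one at the origin, are counted with multiplicity.*

Because $f(1)=1$, the zeros and the support of $\mu$ stay away from $1$. Hence $\Theta$ extends analytically to a neighborhood of $1$. We normalize it by $\Theta(1)=1$. By uniqueness of the factorization, $\Theta$ then has real Taylor coefficients. Logarithmic differentiation gives
$$1\le\kappa=\Theta'(1)<\infty .\tag{2}$$

**Lemma 1.**

(i) *$\kappa\le1+\bar\nu$, with equality only if $\nu$ is a point mass.*

(ii) *If $\nu_0\ge\nu_1\ge\nu_2\ge\cdots$, then $\kappa=1$.*

### 2.3 The main result

**Theorem 1. (Main Theorem)** *Let $\nu$ be any age distribution.*

(i) *For every symmetric problem $G$,*
$$R_n(G,\nu)\le\begin{cases}\sqrt\kappa\,\rho_n(G)+o(\sqrt n)&\text{with averaged reports},\\ \sqrt{\kappa+1}\,\rho_n(G)+o(\sqrt n)&\text{with any reporting rule}.\end{cases}$$

(ii) *Let $G_n$ be the problem in which $A$ and $X$ are the unit ball of $\mathbb R^n$. Then $\rho_n(G_n)=\sqrt n$ and, with averaged reports,*
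$$\lim_{n\to\infty}\frac{R_n(G_n,\nu)}{\rho_n(G_n)}=\sqrt\kappa .$$

(iii) *If $\mu=0$, then for every $\epsilon\in(0,1)$ there is a single finite symmetric problem $G$ such that, with averaged reports and for all large $n$,*
$$R_n(G,\nu)\ge(\sqrt\kappa-\epsilon)\sqrt n\ge(\sqrt\kappa-\epsilon)\rho_n(G).$$

In a problem that is not symmetric, the DM can use the strategy of part (i) for the convex hull of $X\cup(-X)$. Thus $R_n(G,\nu)\le\sqrt{(\kappa+1)n}+o(\sqrt n)$ for every problem, every age distribution and every reporting rule.

**Remark 1.** *The upper bounds hold in particular when $x_t=y_t=0$ for $t\le0$. The lower bounds need some uncertainty: with a known past, averaged reports and $\nu_0>0$, the DM could solve (1) recursively. In Theorem 1 the uncertainty concerns the states before stage 1. In Theorem 2 these states are known, and the uncertainty comes from noise alone.*

### 2.4 Older reports might be better

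**Example 1.** Let the age be $d\ge1$ with probability $\theta$ and $0$ otherwise, so that $f(z)=z(1-\theta+\theta z^d)$. If $\theta\le1/2$, the origin is the only zero in the open disc. If $\theta>1/2$, then $\Theta(z)=z(z^d+r)/(1+rz^d)$ with $r=(1-\theta)/\theta$. By (2),
$$\kappa=1+d\max\{0,\,2\theta-1\}.$$

**Example 2.** Take $\theta=2/3$ in Example 1, so that $\kappa=1+d/3$. Now make half of the stale reports twice as old. The new generating function is $z(1+z^d+z^{2d})/3$. Its nonzero roots lie on $\mathbb T$, so $\kappa=1$. In the one-bit model, Theorem 2 shows that this *increase* in age lowers the optimal regret from order $\sqrt{dn}$ to at most $(\sqrt2+o(1))\sqrt n$.

The same example shows the value of dates. If the bits were dated, the DM could discard the stale ones and multiply the fresh ones by $3$. Gradient ascent on these unbiased estimates has regret at most $\sqrt{3n}$, whatever $d$ is.

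## 3 What the reports reveal and what they conceal

### 3.1 A filter for the decision maker

Let $\mathcal W$ be the algebra of power series with absolutely summable coefficients.

**Lemma 2.** *For every $K>\kappa$ there are $Q,W\in\mathcal W$ with real coefficients such that*
$$fQ+(1-z)W=1\qquad\text{and}\qquad\operatorname{Re}(2W-1)\le K\ \text{ on }\mathbb T.\tag{3}$$

Note that (3) implies $Q(1)=1$. The DM will estimate the running sum of the states by passing the reports through $Q$, and $W$ describes the error of this estimate. The inequality in (3) limits how well nature can align the current state with that error.

Treating the reports as fresh corresponds to $Q=1$. This gives the constant $1+2\bar\nu$ in place of $K$, and it gives nothing when the mean is infinite.

### 3.2 A concealed pulse for nature

Let $B$ be either $\Theta$ or a finite Blaschke product that divides $\Theta$, has real coefficients, and satisfies $B(0)=0$ and $B(1)=1$. Define
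$$\kappa_B=B'(1),\qquad c(z)=\frac{1-B(z)}{1-z}=\sum_{k\ge0}c_kz^k,\qquad C_m=c_0+\dots+c_{m-1},$$
and put $c_k=0$ for $k<0$.

**Lemma 3.**

(i) *$\sum_k\nu_kc_{l+k}=0$ for every $l\ge1$.*

(ii) *$\sum_kc_k^2=\kappa_B$.*

(iii) *$\frac1n\sum_{m=1}^nC_m\to\kappa_B$.*

By (i), the sequence $x_t=c_{m-t}$ leaves no trace in the reports before stage $m$, which is the stage at which it ends. Nature can superimpose such pulses with unpredictable signs.

**Lemma 4.** *Suppose that the law of each report depends on the states only through its mean (1). Let $\xi_1,\dots,\xi_n$ be bounded martingale differences in $\mathbb R^N$ such that $x_t=\sum_{m=1}^nc_{m-t}\xi_m$ lies in $X$ for all $t\le n$. Against these states every strategy has expected payoff zero. Consequently,*
$$R_n(G,\nu)\ge\mathbf E\,h\Big(\sum_{m=1}^nC_m\xi_m\Big).$$

**Proof.** The coefficient of $\xi_m$ in the mean of $y_s$ is $\sum_k\nu_kc_{m-s+k}$, which vanishes for $m>s$. Thus, given $(\xi_m)_{m<t}$, the action $a_t$ is independent of $(\xi_m)_{m\ge t}$. The state $x_t$ is a linear combination of the latter variables, each of which has conditional mean zero. Hence $\mathbf E\langle a_t,x_t\rangle=0$. Finally, $\sum_{t=1}^nx_t=\sum_mC_m\xi_m$. ■

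## 4 Strategies with undated reports

We now convert a strategy for the undelayed problem, given by a potential, into a strategy for undated reports. For a symmetric matrix $H$ we write $H[u,v]=\langle u,Hv\rangle$, and $\|H\|$ is the operator norm.

**Definition 2.** *A $(\lambda,M)$-potential is a sequence $\Phi_0,\dots,\Phi_n$ of convex $C^2$ functions on $\mathbb R^N$ such that, for all $s,s',t,t'$:*

(P1) *$\nabla\Phi_t(s)\in A$ and $\Phi_n(s)\ge h(s)$;*

(P2) *$\|\nabla^2\Phi_t(s)\|\le M/\sqrt n$ and $\|\nabla^2\Phi_t(s)-\nabla^2\Phi_{t'}(s')\|\le M(|t-t'|+\|s-s'\|)/n$;*

(P3) *$\Phi_t(s)+\frac\lambda2\nabla^2\Phi_t(s)[x,x]\le\Phi_{t-1}(s)+M/n$ for $t\ge1$ and $x\in X$.*

Fix $K>\kappa$ and take $Q$ and $W$ from Lemma 2. The DM plays
$$a_t=\nabla\Phi_t(Z_t),\qquad\text{where }Z_0=0\text{ and }Z_t=Z_{t-1}+\sum_{k\ge0}Q_k\,y_{t-1-k}.\tag{4}$$
In the next two propositions, all error terms are bounded in terms of $n,K,M,Q$ and $W$ only. In particular, they are uniform in the states and in the dimension.

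### 4.1 Averaged reports

**Proposition 1.** *If reports are averaged and $\Phi$ is a $(K,M)$-potential, then strategy (4) has regret at most $\Phi_0(0)+o(\sqrt n)$.*

**Proof.** *Step 1: a decomposition of the regret.* For later use, in this step we allow any reporting rule and any $(\lambda,M)$-potential with $\lambda\in\{K,K+1\}$. Fix the states and define
$$\eta_t=y_t-\mathbf Ey_t,\qquad u_t=\sum_kQ_k\eta_{t-1-k},\qquad w_t=\sum_kW_kx_{t-k},\qquad T_t=Z_t+w_t .$$
The vectors $\eta_t$, $u_t$, $w_t$ and $Z_t-Z_{t-1}$ are $O(1)$. By (1) and the identity $fQ=1-(1-z)W$,
$$T_t-T_{t-1}=x_t+u_t,\qquad T_0=w_0 .$$
Let $H_t=\nabla^2\Phi_t(Z_t)$, $\bar H_t=\mathbf EH_t$ and $v_t=\max_{x\in X}\bar H_t[x,x]$. The matrices $\bar H_t$ are positive semidefinite, and by (P2),
$$\|\bar H_t\|=O(n^{-1/2}),\qquad\|\bar H_t-\bar H_{t'}\|=O(|t-t'|/n).\tag{5}$$

We have $T_t-Z_t=w_t$ and $T_{t-1}-Z_t=w_t-x_t-u_t$. Taylor expansion at $Z_t$ therefore gives
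$$\Phi_t(T_t)-\Phi_t(T_{t-1})=\langle a_t,x_t+u_t\rangle+\tfrac12H_t[x_t+u_t,\,2w_t-x_t-u_t]+O(1/n).$$
Apply (P3) at $s=T_{t-1}$ with a point $x$ attaining $v_t$, and use (P2) to move the Hessian to $Z_t$. This gives
$$\mathbf E\Phi_t(T_{t-1})\le\mathbf E\Phi_{t-1}(T_{t-1})-\tfrac\lambda2v_t+O(1/n).$$
By (P1) and Jensen's inequality, $h(\sum_tx_t)\le\mathbf E\Phi_n(T_n)+O(1)$ and $\Phi_0(T_0)\le\Phi_0(0)+O(1)$. Summing over $t$, the regret is at most
$$\Phi_0(0)+\frac12\sum_{t=1}^n\bar H_t[x_t,2w_t-x_t]+\sum_{t=1}^n\Delta_t-\frac\lambda2\sum_{t=1}^nv_t+O(1),\tag{6}$$
where
$$\Delta_t=\mathbf E\Big(\langle a_t,u_t\rangle+H_t[u_t,w_t-x_t]-\tfrac12H_t[u_t,u_t]\Big).$$

*Step 2: the quadratic term.* Still for any reporting rule, we claim that
$$\sum_t\bar H_t[x_t,2w_t-x_t]\le K\sum_tv_t+o(\sqrt n).\tag{7}$$
With $F=2W-1$, the left-hand side equals $\sum_t\sum_kF_k\bar H_t[x_t,x_{t-k}]$. Split the stages into consecutive blocks of length $L=\lceil n^{1/4}\rceil$, the last one possibly shorter.

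First delete the terms in which $t-k$ lies outside the block of $t$. For each $k$ there are at most $\min\{k,L\}$ such terms per block. By (5) and dominated convergence, the sum changes by
$$O(\sqrt n)\sum_k|F_k|\min\{k/L,1\}=o(\sqrt n).$$
Next, in each block replace $\bar H_t$ by its value $H$ at the first stage of the block. By (5), the total change is $O(L)$.

For a given block put $U(z)=\sum_tH^{1/2}x_tz^t$, summing over its stages. By Parseval's identity and (3), the block now contributes
$$\int\operatorname{Re}F\,\|U\|^2\le K\int\|U\|^2=K\sum_tH[x_t,x_t].$$
Restoring $\bar H_t$ costs another $O(L)$ in total, and (7) follows.

With averaged reports $u_t=0$, so $\Delta_t=0$. The proposition now follows from (6) and (7) with $\lambda=K$. ■

### 4.2 Noisy reports

The filter $Q$ may amplify noise enormously. Nevertheless, to leading order the cost of the noise depends on $Q$ only through $Q(1)=1$.

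**Proposition 2.** *For any reporting rule, if $\Phi$ is a $(K+1,M)$-potential, then strategy (4) has regret at most $\Phi_0(0)+o(\sqrt n)$.*

**Proof.** By (6) and (7), it suffices to show that $\sum_t\Delta_t\le\frac12\sum_tv_t+o(\sqrt n)$. Put $\tau_{t,s}=\mathbf E\,\bar H_t[\eta_s,\eta_s]$. Since $y_s\in X$,
$$0\le\tau_{t,s}\le\mathbf E\,\bar H_t[y_s,y_s]\le v_t.\tag{8}$$

For $s<t$ write $Z_t=Z_t^s+\Gamma_{t,s}\eta_s$, where $Z_t^s$ is a function of the reports other than $y_s$, and $|\Gamma_{t,s}|\le\sum_k|Q_k|$. If $s=t-1-k\ge1$, then $\Gamma_{t,s}$ equals $\Gamma_k:=Q_0+\dots+Q_k$. By (P2),
$$a_t=\nabla\Phi_t(Z_t^s)+\Gamma_{t,s}\nabla^2\Phi_t(Z_t^s)\eta_s+O(1/n),\qquad H_t=\nabla^2\Phi_t(Z_t^s)+O(1/n).$$
The vector $\eta_s$ has mean zero and is independent of the other reports. Hence, up to errors $O(1/n)$,
$$\mathbf E\langle a_t,\eta_s\rangle=\Gamma_{t,s}\tau_{t,s},\qquad\mathbf EH_t[\eta_s,w_t-x_t]=0,\qquad\mathbf EH_t[\eta_s,\eta_{s'}]=\mathbb 1_{s=s'}\,\tau_{t,s}.$$
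As the coefficients of $Q$ are absolutely summable,
$$\Delta_t=\sum_k\big(Q_k\Gamma_{t,t-1-k}-\tfrac12Q_k^2\big)\tau_{t,t-1-k}+O(1/n).$$

For $t\ge k+2$ the expression in parentheses equals $\frac12(\Gamma_k^2-\Gamma_{k-1}^2)$, where $\Gamma_{-1}=0$. For every $t$ it is $O(|Q_k|)$. By (5), the sum over $t$ of the $k$-th term is therefore
$$\tfrac12(\Gamma_k^2-\Gamma_{k-1}^2)\sum_{s=1}^n\tau_{s,s}+O\big(|Q_k|\min\{k+1,\sqrt n\}\big).$$
Now sum over $k$. The errors total $o(\sqrt n)$ by dominated convergence, and the coefficients telescope to $\frac12Q(1)^2=\frac12$. Inequality (8) completes the proof. ■

### 4.3 Proof of Theorem 1

*Part (i).* Define $V_0=h$ and
$$V_m(s)=\max_{x\in X}\tfrac12\big(V_{m-1}(s+x)+V_{m-1}(s-x)\big).$$
By induction, $V_m$ is convex and $V_m(s+s')\le V_m(s)+h(s')$. Hence $V_m$ is $1$-Lipschitz and $|V_m-V_{m-1}|\le1$.

We also have $V_n(0)\le\rho_n(G)$. Indeed, let nature choose at stage $t$ a maximizer $x$ for $V_{n-t+1}(x_1+\dots+x_{t-1})$ and play $x$ or $-x$ with equal probabilities. The DM then earns zero in expectation, while $\mathbf Eh(\sum_tx_t)=V_n(0)$.

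Let $\lambda=K$ for averaged reports and $\lambda=K+1$ otherwise. Fix $\epsilon>0$, let $g$ be a standard Gaussian vector in $\mathbb R^N$, and put
$$\Phi_t(s)=\sqrt\lambda\;\mathbf E\,V_{n-t}\big(s/\sqrt\lambda+\epsilon\sqrt n\,g\big).$$
This is a $(\lambda,M)$-potential with $M$ independent of $n$:

- The inequality $\Phi_t(s+s')\le\Phi_t(s)+h(s')$ places the gradient in $A$, and Jensen's inequality gives $\Phi_n\ge h$. This is (P1).
- Gaussian smoothing at scale $\sigma$ gives a $1$-Lipschitz function second derivatives $O(\sigma^{-1})$ and third derivatives $O(\sigma^{-2})$. It gives a function bounded by $1$ second derivatives $O(\sigma^{-2})$. Applied to $V_m$ and to $V_m-V_{m-1}$, these bounds yield (P2).
- By the recursion, $\Phi_{t-1}(s)\ge\frac12\big(\Phi_t(s+\sqrt\lambda x)+\Phi_t(s-\sqrt\lambda x)\big)$ for $x\in X$. Taylor expansion gives (P3).

Since $\Phi_0(0)\le\sqrt\lambda\,(\rho_n(G)+\epsilon\sqrt{Nn})$ and $\rho_n(G)\le\sqrt n$, part (i) follows from Propositions 1 and 2 by letting $\epsilon\downarrow0$ and $K\downarrow\kappa$.

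*Part (ii).* Let $\Phi_t(s)=\big(\|s\|^2+K(n-t)+\epsilon n\big)^{1/2}$. Then
$$\nabla\Phi_t=\frac s{\Phi_t},\qquad\nabla^2\Phi_t=\frac{I-\nabla\Phi_t\nabla\Phi_t^\top}{\Phi_t},\qquad\Phi_{t-1}=\Phi_t+\frac K{2\Phi_t}+O(n^{-3/2}).$$
As $\Phi_t\ge\sqrt{\epsilon n}$, this is a $(K,M)$-potential for $G_n$, with $M$ depending only on $K$ and $\epsilon$. Proposition 1 gives $\limsup R_n(G_n,\nu)/\sqrt n\le\sqrt{K+\epsilon}$, so the upper limit is at most $\sqrt\kappa$.

For the converse take $B=\Theta$. Let $e_1,\dots,e_n$ be an orthonormal basis, let $\varepsilon_m$ be independent uniform signs, and put $\xi_m=\varepsilon_me_m/\sqrt\kappa$. By Lemma 3(ii), the states of Lemma 4 lie in the unit ball. By Lemma 4, the Cauchy–Schwarz inequality and Lemma 3(iii),
$$R_n(G_n,\nu)\ge\Big(\frac1\kappa\sum_{m=1}^nC_m^2\Big)^{1/2}\ge\frac1{\sqrt{\kappa n}}\sum_{m=1}^nC_m=(1+o(1))\sqrt{\kappa n}.$$
Without delay we have $c=1$ and $C_m=1$, so the same argument gives $\rho_n(G_n)=\sqrt n$.

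*Part (iii).* Since $\mu=0$, we can choose a finite Blaschke product $B$ with $\kappa_B$ as close to $\kappa$ as we wish. Then $c_k$ decays geometrically and $C_m\to\kappa_B$.

Fix $N$ and $\delta\in(0,1)$. Let $A=X$ be a symmetric polytope in the unit ball of $\mathbb R^N$ that contains the centered ball of radius $1-\delta$. Let $e_1,e_2,\dots$ run periodically through an orthonormal basis. For every $t$,
$$\Big\|\sum_mc_{m-t}\varepsilon_me_m\Big\|\le b_N:=\sqrt{\kappa_B}+\sum_{k\ge N}|c_k|.$$
Lemma 4 therefore applies with $\xi_m=(1-\delta)\varepsilon_me_m/b_N$. Since $h(s)\ge(1-\delta)\|s\|$, the central limit theorem gives
$$\liminf_{n\to\infty}\frac{R_n(G,\nu)}{\sqrt n}\ge(1-\delta)^2\,\frac{\kappa_B}{b_N}\cdot\frac{\mathbf E\|g\|}{\sqrt N}.$$
The right-hand side tends to $\sqrt{\kappa_B}$ as $N\to\infty$ and $\delta\to0$. ■

## 5 Application: matching pennies with one undated bit

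We return to the question of the Introduction. Matching pennies with mixed actions and mixed states is the problem $A=X=[-1,1]$. After stage $t$, an age $k$ is drawn from $\nu$, and the DM sees a fresh bit $y_t\in\{-1,1\}$ with mean $x_{t-k}$. He does not see $k$. Denote the optimal regret by $R_n^{\rm bit}(\nu)$.

**Theorem 2.** *There is a universal constant $\gamma>0$ such that, for every $\nu$ supported on $\{0,\dots,d\}$,*
$$\gamma\sqrt{\frac{\kappa}{\ln(2(d+1)/\kappa)}}\le\liminf_{n\to\infty}\frac{R_n^{\rm bit}(\nu)}{\sqrt n}\le\limsup_{n\to\infty}\frac{R_n^{\rm bit}(\nu)}{\sqrt n}\le\sqrt{\kappa+1}.$$
*This remains true if the DM knows that $x_t=0$ for all $t\le0$.*

In one dimension the pulses cannot be made orthogonal, and their sum may leave $[-1,1]$. Truncating the sum would make it visible in the reports. Nature will instead skip a pulse whenever the earlier pulses have accumulated too much.

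Put $D=d+1$ and $\ell=\ln(2D/\kappa)$. By Lemma 1, $\kappa\le D$, so $\ell\ge\ln2$. Take $B=\Theta$, which is now a finite Blaschke product.

**Lemma 5.** *We have $\sum_kkc_k^2\le100D^2$, and $\sum_{k\in\mathbb Z}(c_{k+r}-c_k)^2\le4r$ for every $r\ge1$.*

**Proof of Theorem 2.** The upper bound follows from Theorem 1(i). We prove the lower bound. Below, $\gamma_1,\gamma_2,\dots$ are universal constants.

*Step 1: splitting the pulse by scale.* Let $L=200D^2/\kappa\ge\kappa$. Let $\beta$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Put
$$\chi_0(k)=\beta(k/L),\qquad\chi_j(k)=\beta(2^{-j}k/L)-\beta(2^{1-j}k/L)\quad(j\ge1).$$
These functions take values in $[0,1]$, are $1/L$-Lipschitz, and sum to $1$. The sequence $c^j_k=\chi_j(k)c_k$ vanishes unless $0\le k<2^{j+1}L$, and
$$\sum_k(c_k^j)^2\le2^{-j}\kappa,\qquad\sum_k(c^j_{k+r}-c^j_k)^2\le9r.\tag{9}$$
For $j=0$, the first inequality follows from Lemma 3(ii). For $j\ge1$ it follows from Lemma 5, because $c_k^j=0$ for $k\le2^{j-1}L$. For the second inequality, the triangle inequality bounds the square root of the sum by $2\sqrt r+\sqrt\kappa\min\{1,r/L\}\le3\sqrt r$.

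*Step 2: choosing the pulses.* Let $\varepsilon_m$ be independent uniform signs, and let $\Lambda$ be a threshold specified below. Set $\xi_m=0$ for $m\le n/2$. For $n/2<m\le n$ define recursively
$$Y_m^j=\max_{t:\ 0\le m-t<2^{j+1}L}\Big|\sum_{l<m}c^j_{l-t}\xi_l\Big|,\qquad\xi_m=\begin{cases}\varepsilon_m&\text{if }Y_m^j\le2^{-j/6}\Lambda\text{ for all }j\ge0,\\0&\text{otherwise.}\end{cases}$$
The $\xi_m$ are martingale differences bounded by $1$. Hence
$$\mathbf E\exp\Big(\sum_lp_l\xi_l\Big)\le\exp(\|p\|^2/2)\qquad\text{for all }p\in\mathbb R^n.\tag{10}$$
Under (10), Dudley's inequality (see Vershynin [20, Section 8.1]) states that for every finite set $P\subset\mathbb R^n$ containing $0$,
$$\mathbf E\max_{p\in P}\Big|\sum_lp_l\xi_l\Big|\le\gamma_1\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du,$$
where $\mathcal N(u)$ is the least number of Euclidean balls of radius $u$ that cover $P$.

Let $P$ consist of $0$ and the coefficient vectors appearing in $Y_m^j$. These are indexed by at most $2^{j+2}L$ consecutive values of $t$. By (9), $\mathcal N(u)=1$ for $u\ge2^{-j/2}\sqrt\kappa$, and $\mathcal N(u)\le2+9\cdot2^{j+2}L/u^2$ for all $u$. Therefore, whatever $\Lambda$ is,
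$$\mathbf EY_m^j\le\gamma_2\,2^{-j/2}\sqrt{\kappa(j+\ell)}\le\gamma_3\,2^{-j/3}\sqrt{\kappa\ell}.$$
Choose $\Lambda=20\gamma_3\sqrt{\kappa\ell}$. Since $\sum_j2^{-j/6}<10$, Markov's inequality gives
$$\Pr(\xi_m\ne0)\ge\tfrac12\qquad\text{for }n/2<m\le n.\tag{11}$$

*Step 3: the states are bounded.* Fix $t$ and $j$. If some term of $\sum_lc^j_{l-t}\xi_l$ is nonzero, let $m$ be the index of the last such term. Then $\xi_m\ne0$ and $0\le m-t<2^{j+1}L$, so
$$\Big|\sum_lc^j_{l-t}\xi_l\Big|\le Y_m^j+|c^j_{m-t}|\le2^{-j/6}\Lambda+2^{-j/2}\sqrt\kappa .$$
Summing over $j$ gives $|\sum_lc_{l-t}\xi_l|\le b:=10\Lambda+4\sqrt\kappa\le\gamma_4\sqrt{\kappa\ell}$. The law of a bit is determined by its mean, so Lemma 4 applies to the sequence $\xi_m/b$.

*Step 4: the regret.* Let $S=\sum_mC_m\xi_m$ and $\sigma^2=\sum_{n/2<m\le n}C_m^2$. As $C_m\to\kappa$, we have $\sigma^2\sim\kappa^2n/2$. By (11), $\mathbf ES^2\ge\sigma^2/2$, and by (10), $\mathbf ES^4\le16\sigma^4$. Hölder's inequality gives
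$$\mathbf E|S|\ge(\mathbf ES^2)^{3/2}(\mathbf ES^4)^{-1/2}\ge\sigma/12.$$
Thus the regret is at least $\sigma/(12b)$, which exceeds a universal multiple of $\sqrt{\kappa n/\ell}$ for large $n$.

Finally, replace the states $x_t$ with $t\le0$ by zero. The means of the reports change in total by at most
$$\sum_{t\le0}|x_t|\le b^{-1}\sum_{k>n/2}(k+1)|c_k|,$$
which is exponentially small in $n$. Given the pulses, the joint law of the bits changes in total variation by no more than this amount. Hence the expected total payoff of any strategy changes by $o(1)$. ■

**Remark 2.** *Several questions remain open. We do not know whether the logarithm in Theorem 2 is needed; it is bounded whenever $\kappa$ is of order $d$. The lower bounds use mixed states, and we have not determined the optimal constant when nature is confined to pure ones. Our results fix $\nu$ and let $n$ grow, and the error terms are not uniform in $\nu$. With averaged reports strategy (4) is deterministic, so its guarantee also holds when nature reacts to the play. We do not claim this for noisy reports.*

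## 6 Appendix

**Proof of Lemma 1.** (i) We may assume that $\bar\nu<\infty$. For $0<r<1$ the factorization gives
$$\frac{-\ln f(r)}{1-r}=\frac{-\ln|\Theta(r)|}{1-r}+\int\frac{1+r}{|z-r|^2}\ln\frac1{|f(z)|}.$$
The kernel in the integral is at least $1/2$, and $|f|\le1$. Letting $r\uparrow1$ yields
$$1+\bar\nu\ge\kappa+\frac12\int\ln\frac1{|f|}.$$
The integral vanishes only if $|f|=1$ on $\mathbb T$. In that case $\sum_k\nu_k^2=1$, so $\nu$ is a point mass.

(ii) We have
$$(1-z)\frac{f(z)}z=\nu_0-\sum_{k\ge1}(\nu_{k-1}-\nu_k)z^k .$$
The coefficients in the sum are nonnegative and add up to $\nu_0>0$. This function therefore has positive real part in the open disc, and so it is outer. Its inner factor is $\Theta/z$. Hence $\Theta=z$ and $\kappa=1$. ■

**Proof of Lemma 2.** The maximal ideals of the Banach algebra $\mathcal W$ are given by evaluation at the points of the closed disc. Since $f$ and $1-z$ have no common zero there, some $Q^0,W^0\in\mathcal W$ satisfy $fQ^0+(1-z)W^0=1$. Taking real parts of the coefficients, we may assume that they are real.

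For every polynomial $P$, the pair $Q=Q^0+(1-z)P$, $W=W^0-fP$ satisfies the same identity. It suffices to find a complex polynomial $P$ such that
$$\operatorname{Re}(2W^0-1-2fP)<K\quad\text{on }\mathbb T,\tag{12}$$
because the real polynomial $\frac12\big(P(z)+\overline{P(\bar z)}\big)$ then also satisfies (12).

Suppose there is no such $P$. The left-hand sides of (12) form an affine subspace of the real continuous functions on $\mathbb T$, and this subspace is disjoint from the open convex set $\{u:\max u<K\}$. A separating functional is bounded above on the latter set, so it is a positive measure. It is bounded below on the subspace, so it is constant there. We thus obtain a probability measure $\pi$ on $\mathbb T$ such that
$$\int fP\,d\pi=0\ \text{ for all polynomials }P,\qquad\int\operatorname{Re}(2W^0-1)\,d\pi\ge K.\tag{13}$$

*Claim. On an arc around $1$, the measure $\pi$ has a density that is at most $|\Theta'|$.*

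By the theorem of F. and M. Riesz, a complex measure that annihilates all polynomials has a density of the form $zq$ with $q\in H^1$. Apply this to $f\,d\pi$. On the set $\{f\ne0\}$, which has full Lebesgue measure and contains an arc around $1$, the measure $\pi$ has the density $\varphi=zq/f\ge0$, and $\int\varphi\le1$.

If $q=0$, the claim holds. Otherwise $\ln\varphi=\ln|q|-\ln|f|$ is integrable, so there is an outer function $g\in H^2$ with $|g|^2=\varphi$ on $\mathbb T$. Comparing moduli shows that $q=\Xi f_og^2$ for some inner function $\Xi$. The equation $f\varphi=zq$ becomes $\Theta\bar g=z\Xi g$. Consequently $\int\Theta u\bar g=0$ for all $u\in H^2$, that is, $g\perp\Theta H^2$.

For $|w|<1$, let $k_w(z)=1/(1-\bar wz)$ be the reproducing kernel of $H^2$. Then $g(w)=\langle g,\,k_w-\overline{\Theta(w)}\Theta k_w\rangle$, and so
$$|g(w)|^2\le\big\|k_w-\overline{\Theta(w)}\Theta k_w\big\|_2^2=\frac{1-|\Theta(w)|^2}{1-|w|^2}.$$
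Take radial limits on an arc across which $\Theta$ is analytic. This gives $\varphi\le|\Theta'|$ almost everywhere on the arc, and proves the claim.

For $0<r<1$, the function $Q^0/(1-rz)$ is a uniform limit of polynomials. Hence, by (13),
$$\int W^0\,\frac{1-z}{1-rz}\,d\pi=\int\frac{1-fQ^0}{1-rz}\,d\pi=\int\frac{d\pi}{1-rz}.$$
The ratio $(1-z)/(1-rz)$ is bounded by $2$ and tends to $1$ for $z\ne1$. By the claim, $\pi(\{1\})=0$. Therefore
$$\int\operatorname{Re}(2W^0-1)\,d\pi=\lim_{r\uparrow1}\int\frac{1-r^2}{|1-rz|^2}\,d\pi\le|\Theta'(1)|=\kappa .$$
The inequality follows from the claim and the continuity of $\Theta'$ at $1$, since the Poisson kernel has integral one and tends to zero uniformly outside every arc around $1$. This contradicts (13). ■

**Proof of Lemma 3.** The function $c$ is bounded and analytic in the disc. It is also analytic near $1$, with $c(1)=\kappa_B$. Almost everywhere on $\mathbb T$,
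$$B\bar c=\frac{B-1}{1-\bar z}=zc.\tag{14}$$

(i) By Parseval's identity and (14),
$$\sum_k\nu_kc_{l+k}=\int z^{l-1}f\bar c=\int z^l\,\frac fB\,c=0,$$
because the last integrand is bounded and analytic in the disc and vanishes at $0$.

(ii) On $\mathbb T$ we have $2(1-\operatorname{Re}B)=|1-z|^2|c|^2$. The Poisson formula gives
$$\frac{1-B(r)}{1-r}=\int\frac{1+r}2\cdot\frac{|1-z|^2}{|1-rz|^2}\,|c|^2 .$$
Let $r\uparrow1$ and use dominated convergence.

(iii) This is Fejér's theorem at the point $1$, where $c$ is continuous. ■

**Proof of Lemma 5.** The second inequality follows from Parseval's identity, since $(1-z^r)c=(1-\Theta)(1+z+\dots+z^{r-1})$ and $|1-\Theta|\le2$.

For the first, let $P_\alpha(z)=(1-|\alpha|^2)/|z-\alpha|^2$, so that $\int P_\alpha=1$ and $\sum_\alpha P_\alpha(1)=\kappa$. By (14), $\Theta=zc/\bar c$ on $\mathbb T$, except at finitely many points. Differentiating the argument of each side along the circle gives
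$$\sum_\alpha P_\alpha=1+2\operatorname{Re}(zc'/c).$$
Hence
$$\sum_kkc_k^2=\int\operatorname{Re}(zc'\bar c)\le\frac12\sum_\alpha\int P_\alpha|c|^2 .$$
Where $|z-1|\le|1-\alpha|/2$ we have $P_\alpha(z)\le4P_\alpha(1)$. Elsewhere $|c(z)|\le4/|1-\alpha|$. Since $\int|c|^2=\kappa$, it follows that
$$\sum_kkc_k^2\le2\kappa^2+8\sum_\alpha|1-\alpha|^{-2}.$$

Now $f(1)=1$, and $|f|\le(1+er)^D$ on the circle $|z-1|=er$. By Jensen's formula, $f$ has at most $eDr$ zeros within distance $r$ of $1$. The $l$-th nearest zero is therefore at distance at least $l/(eD)$, and
$$\sum_\alpha|1-\alpha|^{-2}\le e^2D^2\sum_{l\ge1}l^{-2}<12.2\,D^2.$$
Together with $\kappa\le D$, this gives $\sum_kkc_k^2\le100D^2$. ■
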